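# Calibrating Ordered Risks: One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered risk minimization bounds an expected loss by its worst reweighting over a permutation invariant ambiguity set. The confidence guarantee of Coppens and Patrinos requires uniformly random weights to satisfy all constraints of that set simultaneously. We show that only the least likely single constraint matters, provided the set contains one explicit, nearly uniform weight vector. For distortion risks, including total variation balls and Anderson's bound, this gives the exact worst-case confidence at every sample size. The proof combines the recently established validity of Gaffke's bound with a new result: the maximum of that non-convex bound and a slightly shifted sample mean is convex. This also yields a smallest certified ambiguity set, whose bound has the asymptotic width given by the central limit theorem.

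## I. Introduction

A decision that minimizes a sample average tends to look better on the sample than it really is. Distributionally robust optimization counters this by minimizing an upper confidence bound on the expected loss. Such a bound should be valid for small samples, tight, and convex in the losses.

Divergence balls calibrated as in [3], [4] give convex and tight bounds, but their guarantees are asymptotic. Coppens and Patrinos [1] proved a finite-sample guarantee for every permutation invariant ambiguity set. Like Anderson's bound [2], their argument controls the whole distribution function, which is more than a bound on the mean needs.

The benchmark for the mean alone is Gaffke's bound [5], [6], a quantile of a randomly weighted average. Vlassis and Thomas [7] recently proved its validity. Ming et al. [8] showed that it is asymptotically efficient, though improvable at some samples, and Zhu and Duchi [9] gave related tests. Gaffke's bound is not convex, so it does not come from an ambiguity set. Certifying a given set with it requires a comparison at every possible sample.

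We remove both obstacles by showing that Gaffke's bound is locally convex wherever it exceeds a shifted sample mean. This has three consequences:

- An ambiguity set can be certified one constraint at a time (Theorem 6).
- There is a smallest set that can be certified in this way (Corollary 7).
- For distortion risks the resulting confidence level is exact (Theorem 8). At confidence 90% or more, this identifies the best weights, a choice left open in [1] (Corollary 9).

Convexity of such quantiles is known for uniform laws on centrally symmetric bodies [10]. To our knowledge the result for the simplex is new. We use the derivative identities and mode comparisons that [11], [12] developed for sums of gamma variables, and the second derivative of a quantile as in [13]. The new step is a count of the sign changes of an extremal eigenvector.

Section II states the problem and Section III proves the main theorem. Section IV treats calibration, and Section V applies the results to the sets used in [1].

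*Notation.* Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. We write $\Delta^n$ for the probability simplex, $\mathbb R^n_\uparrow$ for the cone of nondecreasing vectors and $\mathcal M^n$ for its polar. The increasing rearrangement of $z$ is $z_\uparrow=(z_{(1)},\dots,z_{(n)})$. The vector $\mathbf 1^k$ has $n-k$ zeros followed by $k$ ones, and $\mathbf 1=\mathbf 1^n$. The random vector $\nu$ is uniform on $\Delta^n$. The sums $T_k=\langle\nu,\mathbf 1^k\rangle$, $k\in[n-1]$, are distributed as the order statistics of $n-1$ uniform variables, so $T_k\sim\mathrm{Beta}(k,n-k)$. Zeros are ignored when counting sign changes.

## II. Problem Statement

Let $\mathcal A\subseteq\Delta^n$ be nonempty and permutation invariant, and put $\rho_{\mathcal A}(z)=\sup_{\mu\in\mathcal A}\langle\mu,z\rangle$. Ordered risk minimization is the problem

$$\operatorname*{minimize}_{\theta\in\Theta}\quad\rho_{\mathcal A}(\ell_1(\theta),\dots,\ell_n(\theta)),\tag{1}$$

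where $\ell_1,\dots,\ell_{n-1}$ are the losses at iid samples and $\ell_n$ bounds the loss almost surely. As in [1], the guarantees concern a fixed $\theta$. We therefore consider an integrable random variable $Z$, iid copies $Z_1,\dots,Z_{n-1}$, and $Z_n=\operatorname{ess\,sup}Z<\infty$. The *confidence level* of $\mathcal A$ is

$$C(\mathcal A)=\inf_Z\ \mathbb P\big[\rho_{\mathcal A}(Z_1,\dots,Z_n)\ge\mathbb E Z\big].\tag{2}$$

The main theorem of [1] states that

$$C(\mathcal A)\ge\mathbb P[\nu\in\mathcal A+\mathcal M^n].\tag{3}$$

Passing to the closed convex hull does not change $\rho_{\mathcal A}$. So we may describe the set by linear constraints,

$$\mathcal A=\{\mu\in\Delta^n:\langle\mu_\uparrow,z^j\rangle\le b_j\ \ \forall j\in J\},\qquad z^j\in\mathbb R^n_\uparrow,\tag{4}$$

where $J$ may be infinite. If $\nu-\mu\in\mathcal M^n$ for some $\mu\in\mathcal A$, then $\langle\nu,z^j\rangle\le\langle\mu,z^j\rangle\le b_j$ for all $j$. Hence

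$$\mathbb P[\nu\in\mathcal A+\mathcal M^n]\ \le\ \mathbb P[\langle\nu,z^j\rangle\le b_j\ \forall j]\ \le\ \inf_j\mathbb P[\langle\nu,z^j\rangle\le b_j].\tag{5}$$

Our goal is to replace the right side of (3) by the last term of (5). We will need $\mathcal A$ to contain

$$\mu^\circ=\tfrac1{n+1}(0,1,\dots,1,3).$$

The quantity $\langle\mu^\circ,z_\uparrow\rangle$ is the average of $z$ after deleting its smallest entry and adding two copies of its largest. It is convex in $z$ because $\mu^\circ$ is nondecreasing.

## III. Statistical Framework

For $\delta\in(0,1)$, Gaffke's bound is

$$Q_\delta(z)=\min\{t:\mathbb P[\langle\nu,z\rangle\le t]\ge1-\delta\}.$$

**Proposition 1** (Vlassis and Thomas). $\mathbb P[Q_\delta(Z_1,\dots,Z_n)\ge\mathbb EZ]\ge1-\delta$.

*Proof.* The theorem of [7], restated in [8, Thm. 2.1], says the following. If $X_1,\dots,X_{n-1}$ are independent and nonnegative with means at most one, then $p=\mathbb P_\nu[\sum_{i<n}\nu_iX_i\le1]$ satisfies $\mathbb P[p\le\delta]\le\delta$.

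The claim is trivial for constant $Z$. Otherwise take $X_i=(Z_n-Z_i)/(Z_n-\mathbb EZ)$. Then $p=\mathbb P_\nu[\sum_{i\le n}\nu_iZ_i\ge\mathbb EZ]$, which is at most $\delta$ whenever $Q_\delta<\mathbb EZ$. ∎

Bernoulli losses limit the confidence from the other side, by the argument of Clopper and Pearson [16].

**Lemma 2.** *Let $\rho$ be nondecreasing and permutation invariant, with $\rho(0)=0$. For each $k\in[n-1]$, its confidence level, defined as in (2), is at most $\mathbb P[T_k\le\rho(\mathbf 1^k)]$.*

*Proof.* We may assume $\rho(\mathbf 1^k)<1$. Let $Z$ be Bernoulli with mean $p>\rho(\mathbf 1^k)$. The bound can hold only if at least $k$ of the $n-1$ samples equal one, which has probability $\mathbb P[T_k\le p]$. Let $p\downarrow\rho(\mathbf 1^k)$. ∎

We now study the curvature of $Q_\delta$. It is not convex everywhere: for $n=3$ and $1-\delta\le u\le1$ we have $Q_\delta(0,u,1)=\sqrt{(1-\delta)u}$.

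Write $\nu=E/\langle\mathbf 1,E\rangle$, where $E_1,\dots,E_n$ are independent unit exponentials. Call $a\in\mathbb R^n$ *mixed* if it has entries of both signs, and *regular* if in addition at least three entries are nonzero. For mixed $a$, let $f$ be the density of $\langle a,E\rangle$. Define

$$H(a)=\mathbb P[\langle a,E\rangle>0],\qquad K_xg(s)=\int_0^\infty g(s-xu)e^{-u}\,du,\qquad\eta(g)=\frac{g'(0)}{g(0)}.$$

Thus $K_x$ adds an independent exponential with coefficient $x$. Abbreviate $K=K_{a_{(n)}}$. For $v,w\in\mathbb R^n$ let

$$m_v=\sum_iv_iK_{a_i}f,\qquad B_{v,w}=\sum_{i,j}v_iw_jK_{a_i}K_{a_j}f+\sum_iv_iw_iK_{a_i}^2f.$$

By Lemma 10 in the appendix, the first two derivatives of $H$ in direction $v$ are $m_v(0)$ and $-B'_{v,v}(0)$. The next lemma controls the second derivative in every direction tangent to a level set.

**Lemma 3.** *If $a$ is regular and $m_v(0)=0$, then*

$$B'_{v,v}(0)\le\eta(K^2f)\,B_{v,v}(0).$$

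*Proof.* Let $\mathcal T=\{v:m_v(0)=0\}$. By Lemma 10(ii), $a\in\mathcal T$ and

$$B_{a,w}(0)=0,\qquad B'_{a,w}(0)=m_w(0)\qquad\forall w\in\mathbb R^n.\tag{6}$$

So the quadratic forms $B_{v,v}(0)$ and $B'_{v,v}(0)$ are well defined on $\mathcal T/\mathbb Ra$, where the first is positive definite. Let $\lambda$ be the maximum of $B'_{v,v}(0)/B_{v,v}(0)$, attained at some $v\in\mathcal T\setminus\mathbb Ra$. Suppose that $\lambda>\eta(K^2f)$.

*Step 1: stationarity.* There is a multiplier $c$ such that

$$B'_{v,w}(0)-\lambda B_{v,w}(0)=c\,m_w(0)\qquad\forall w\in\mathbb R^n.$$

By (6), replacing $v$ with $v-ca$ makes $c=0$. Define the continuous functions

$$h(y)=K_ym_v(0),\qquad\chi(y)=(K_ym_v)'(0)-\lambda h(y).$$

Taking for $w$ the $i$-th unit vector gives

$$\chi(a_i)=v_i\,\big(\lambda-\eta(K_{a_i}^2f)\big)\,K_{a_i}^2f(0).$$

Two applications of Lemma 10(iv) show that $\eta(K_{a_i}^2f)\le\eta(K^2f)<\lambda$. Therefore

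$$\operatorname{sign}\chi(a_i)=\operatorname{sign}v_i\qquad\forall i\in[n].\tag{7}$$

Moreover, $y(K_ym_v)'=m_v-K_ym_v$ and $m_v(0)=0$, so

$$y\,\chi(y)=-(1+\lambda y)\,h(y),\qquad h(0)=0.\tag{8}$$

*Step 2: $1+\lambda a_i\ge0$ for all $i$.* Let $a_i\ne0$ and put $u=v-(v_i/a_i)a$, so that $u_i=0$. Then $B_{u,u}=K_{a_i}\tilde B$, where $\tilde B$ is the density of the measure

$$\mathbb E\big[\langle u,E\rangle^2;\ \textstyle\sum_{j\ne i}a_jE_j\in ds\big].$$

This density is nonnegative. It is continuous because at least two nonzero coefficients remain. Hence

$$0\le\tilde B(0)=B_{u,u}(0)+a_iB'_{u,u}(0)=(1+\lambda a_i)B_{v,v}(0).$$

*Step 3: counting sign changes.* Order the indices by increasing $a_i$, and let $N$ be the number of sign changes of $v$. By (7), tied indices carry the same sign, so $N$ is unambiguous.

Again by (7), there are points $y_0<\dots<y_N$ among the $a_i$ at which $\chi$ is nonzero and alternates in sign. If $y_j\ne0$, then $1+\lambda y_j\neq0$ by (8), so $1+\lambda y_j>0$ by Step 2. If some $y_j$ is zero, move it slightly, keeping the order, the sign of $\chi$ and the inequality $1+\lambda y_j>0$. Now (8) gives

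$$\operatorname{sign}h(y_j)=-\operatorname{sign}\big(y_j\chi(y_j)\big)\ne0.$$

Thus consecutive values $h(y_j)$ have opposite signs, except that a pair straddling the origin has equal signs. Whether or not there is such a pair, inserting a value of suitable sign at the origin produces $N+1$ sign changes.

Choose $i$ with $v_i\ne0$ and replace $v_i$ by $v_i+\varepsilon$. For small $|\varepsilon|$ this preserves the signs of $v$ and of all $h(y_j)$. It changes $h(0)$ to $\varepsilon K_{a_i}f(0)$, whose sign we can choose. The perturbed function $y\mapsto\sum_iv_iK_yK_{a_i}f(0)$ then has at least $N+1$ sign changes, while its coefficients have $N$. This contradicts Lemma 11. ∎

It remains to locate the region where $\eta(K^2f)$ is negative. This is where $\mu^\circ$ enters.

**Lemma 4.** *If $a$ is mixed and $\langle\mu^\circ,a_\uparrow\rangle<0$, then $a$ is regular and $\eta(K^2f)<0$.*

*Proof.* A mixed vector with only two nonzero entries has $\langle\mu^\circ,a_\uparrow\rangle=3a_{(n)}/(n+1)>0$. So $a$ is regular.

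The density $g=K^2f$ belongs to the coefficient vector $d=(a,a_{(n)},a_{(n)})$. Put $r_j=K_{d_j}g/g$ and $\pi_j=d_jr_j'(0)$. Lemma 10(ii) gives $\sum_jd_jr_j(s)=s$, so $\sum_j\pi_j=1$. Since $K_0$ is the identity, Lemma 10(iv) gives

$$\pi_j=d_jr_j(0)\big(\eta(K_{d_j}g)-\eta(g)\big)\ge0.$$

At $s=0$, the identity $g=K_{d_j}g+d_j(K_{d_j}g)'$ reads $1=r_j(0)+\pi_j+\eta(g)d_jr_j(0)$. Multiplying by $d_j$ and summing yields

$$\eta(g)\sum_jd_j^2r_j(0)=\sum_jd_j-\sum_j\pi_jd_j\le\sum_jd_j-a_{(1)}=(n+1)\langle\mu^\circ,a_\uparrow\rangle<0.\qquad∎$$

The two lemmas turn Gaffke's bound into an ordered risk.

**Proposition 5.** *For every $\delta\in(0,1)$, the function*

$$\rho^\star_\delta(z)=\max\{Q_\delta(z),\ \langle\mu^\circ,z_\uparrow\rangle\}$$

*is convex. It is the support function of a closed, convex, permutation invariant set $\mathcal A^\star_\delta\subseteq\Delta^n$.*

*Proof.* The function $Q_\delta$ is 1-Lipschitz in the maximum norm, so the set $U=\{z:Q_\delta(z)>\langle\mu^\circ,z_\uparrow\rangle\}$ is open. Let $z\in U$. Then $z$ is not constant, so $a=z-Q_\delta(z)\mathbf 1$ is mixed and $H(a)=\delta$. Lemma 4 applies to $a$.

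Since $m_{\mathbf 1}(0)>0$, the implicit function theorem shows that $Q_\delta$ is $C^2$ near $z$. Fix $w$, and put $q(\varepsilon)=Q_\delta(z+\varepsilon w)$ and $v=w-q'(0)\mathbf 1$. Differentiating $H(z+\varepsilon w-q(\varepsilon)\mathbf 1)=\delta$ twice gives

$$m_v(0)=0,\qquad q''(0)\,m_{\mathbf 1}(0)=-B'_{v,v}(0)\ge0,$$

where the inequality follows from Lemmas 3 and 4. So $\rho^\star_\delta$ is locally convex on $U$.

Suppose that $\rho^\star_\delta$ exceeds its chord somewhere on a segment. Take the first point of the segment at which the excess is largest. This point is interior to the segment. It cannot lie in $U$, because a convex function is constant near an interior maximizer. It cannot lie outside $U$ either: there $\rho^\star_\delta$ equals its convex minorant $\langle\mu^\circ,z_\uparrow\rangle$, which lies below the chord. Hence $\rho_\delta^\star$ is convex.

Being finite and positively homogeneous, it is the support function of a compact convex set. Monotonicity and the identity $\rho^\star_\delta(z+t\mathbf 1)=\rho^\star_\delta(z)+t$ place this set in $\Delta^n$. Symmetry makes it permutation invariant. ∎

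Propositions 1 and 5 together give the main result.

**Theorem 6.** *Let $\mathcal A$ be given by (4) and suppose that $\mu^\circ\in\mathcal A$. Then*

$$C(\mathcal A)\ \ge\ \inf_{j\in J}\mathbb P[\langle\nu,z^j\rangle\le b_j].\tag{9}$$

*The right side is at least that of (3). Equality holds in (9) whenever the infimum is attained at some $z^j$ with exactly two distinct values.*

*Proof.* Take any $\delta\in(0,1)$ such that $1-\delta$ is at most the infimum. For every $j$ we have $Q_\delta(z^j)\le b_j$ and $\langle\mu^\circ,z^j\rangle\le b_j$, so $\rho^\star_\delta(z^j)\le b_j$. By Proposition 5, every element of $\mathcal A^\star_\delta$ then satisfies the constraints in (4). Thus $\mathcal A^\star_\delta\subseteq\mathcal A$, and $\rho_{\mathcal A}\ge\rho^\star_\delta\ge Q_\delta$ on all of $\mathbb R^n$. Proposition 1 gives (9), and (5) gives the comparison with (3).

A two-valued constraint can be shifted and scaled so that $z^j=\mathbf 1^k$. Then $\rho_{\mathcal A}(\mathbf 1^k)\le b_j$, and Lemma 2 gives equality. ∎

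The hypothesis on $\mu^\circ$ cannot simply be dropped, even at high confidence. Take $n=3$, numbers $2/3<t<u<1$, and the single constraint $u\mu_{(2)}+\mu_{(3)}\le t$. The right side of (9) is $t^2/u$, which can be arbitrarily close to one. But $\rho_{\mathcal A}(0,1,1)\le2t/(1+u)$, so Lemma 2 gives $C(\mathcal A)\le4t^2/(1+u)^2<t^2/u$.

## IV. Calibration Problem

We now look for small sets with $C(\mathcal A)\ge1-\delta$. Call a set of the form (4) *certified* if it contains $\mu^\circ$ and the right side of (9) is at least $1-\delta$. By (5), this includes every closed convex set calibrated through (3) that contains $\mu^\circ$.

**Corollary 7.** *The set $\mathcal A^\star_\delta$ is certified and is contained in every certified set. In particular, any intersection of certified sets has confidence level at least $1-\delta$.*

*Proof.* Describe $\mathcal A^\star_\delta$ by the constraints $\langle\mu_\uparrow,z\rangle\le\rho^\star_\delta(z)$ for $z\in\mathbb R^n_\uparrow$. The definition of $\rho^\star_\delta$ shows that it is certified. The inclusion was shown in the proof of Theorem 6. ∎

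So ambiguity sets of different shapes can be intersected without a union bound.

Next consider the weighted order statistics $\sum_i\mu_iZ_{(i)}$ for a fixed $\mu\in\Delta^n$. Write $C(\mu)$ for their confidence level and $c_k=\langle\mu,\mathbf 1^k\rangle$ for the weight on the $k$ largest points. For nondecreasing $\mu$ this is a *distortion risk*, whose ambiguity set is (4) with $z^k=\mathbf 1^k$ and $b_k=c_k$. In that case (3) reads

$$C(\mu)\ge\mathbb P[T_k\le c_k\ \ \forall k\in[n-1]].\tag{10}$$

Theorem 6 is exact for such sets. A direct use of Lemma 3 weakens its hypothesis.

**Theorem 8.** *Let $\mu\in\Delta^n$ satisfy $c_k\ge(k+1)/n$ for $k\in[n-2]$. Then*

$$C(\mu)=\min_{k\in[n-1]}\mathbb P[T_k\le c_k].\tag{11}$$

*Proof.* Lemma 2 gives the upper bound. For the lower bound, let $\delta\in(0,1)$ satisfy $\mathbb P[T_k>c_k]\le\delta$ for all $k$. By Proposition 1 it suffices to prove $H(z-\langle\mu,z\rangle\mathbf 1)\le\delta$ for every nonconstant $z\in\mathbb R^n_\uparrow$.

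This function of $z$ is continuous and invariant under shifts and positive scalings. It therefore attains its maximum, as we may normalize $z_1=0$ and $z_n=1$. Suppose that the maximum exceeds $\delta$, and let $a=z-\langle\mu,z\rangle\mathbf 1$ at a maximizer.

Two-valued vectors give at most $\delta$, so $a$ has at least three distinct values. It has a positive entry because $H(a)>0$. It has a negative entry because $\langle\mu,a\rangle=0$ and $\mu_n=c_1>0$.

Let $k\le n-2$ be the multiplicity of the largest entry. Put $w=\mathbf 1^k$ and $v=w-c_k\mathbf 1$, and note that $v\notin\mathbb Ra$. The vector $z+\varepsilon w$ is nondecreasing for small $|\varepsilon|$, so $H(a+\varepsilon v)$ has a local maximum at $\varepsilon=0$. Hence $m_v(0)=0$. Lemma 10(ii) then gives $B_{v,\mathbf 1}(0)=0$ and

$$0<B_{v,v}(0)=B_{w,w}(0)-c_kB_{w,\mathbf 1}(0)=k(k+1)K^2f(0)-nc_kk\,Kf(0).$$

Since $nc_k\ge k+1$, we obtain $K^2f(0)>Kf(0)$.

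If $a$ had only one negative entry, $Kf(s)$ would be proportional to $e^{s/|a_{(1)}|}$ for $s\le0$. That would force $K^2f(0)<Kf(0)$. So $a$ has at least two negative entries and is regular. Furthermore,

$$a_{(n)}(K^2f)'(0)=Kf(0)-K^2f(0)<0.$$

By Lemma 3, the second derivative $-B'_{v,v}(0)$ of $H(a+\varepsilon v)$ is strictly positive. This contradicts the local maximum. ∎

At the usual confidence levels the hypothesis on $c_k$ is automatic. Let $q_k$ be the $(1-\delta)$-quantile of $\mathrm{Beta}(k,n-k)$, which is a Clopper–Pearson limit [16]. Set $q_0=0$ and $q_n=1$.

**Corollary 9.** *Let $0<\delta\le1/10$ and $\mu\in\Delta^n$. Then $C(\mu)\ge1-\delta$ if and only if $c_k\ge q_k$ for all $k$.*

*Among these weights, the choice $c=q$ gives the smallest bound at every sample. Among those that are nondecreasing, the least concave majorant of $q$ does so.*

*Proof.* Necessity follows from Lemma 2. Conversely, Lemma 12 gives $q_k>(k+1)/n$ for $k\in[n-2]$, so Theorem 8 applies. The remaining claims follow from

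$$\langle\mu,z_\uparrow\rangle=z_{(1)}+\sum_{k=1}^{n-1}c_k\,(z_{(n-k+1)}-z_{(n-k)})$$

and the fact that $\mu$ is nondecreasing exactly when $(c_k)_{k=0}^n$ is concave. ∎

Thus a pointwise confidence band for the distribution function suffices to bound the mean, whereas (10) requires a simultaneous band. The best weights also do not depend on how the size of the ambiguity set is measured.

## V. Case Studies

We consider the three families used in [1]. The comparisons are analytical.

### A. Total Variation and Conditional Value-at-Risk

The total variation ball $\{\mu\in\Delta^n:\sum_i|\mu_i-1/n|\le\alpha\}$ defines a distortion risk. So does Anderson's bound, which [1] writes as a shifted conditional value-at-risk with parameter $\gamma$. For $k\ge1$ their weights satisfy, respectively,

$$c_k=\min\Big\{1,\frac kn+\frac\alpha2\Big\},\qquad c_k=\min\Big\{1,\frac{k-1}{n-1}+\gamma\Big\}.$$

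Theorem 8 applies whenever $\alpha\ge2/n$ or $\gamma\ge2/n$, respectively. For any $\delta\in(0,1)$, the smallest valid parameters are therefore

$$\alpha_\star=2\max_{k\in[n-1]}\Big(q_k-\frac kn\Big),\qquad\gamma_\star=\max_{k\in[n-1]}\Big(q_k-\frac{k-1}{n-1}\Big),$$

provided these values are at least $2/n$. By Lemma 12 this always holds for $\delta\le1/10$. No simulation is needed.

To measure the gain, let $\gamma$ or $\alpha/2$ equal $g/\sqrt n$ with $g>0$. By Smirnov's limit theorem, the guarantee (10) tends to $1-e^{-2g^2}$. If $k/n\to u\in[0,1]$, then $\sqrt n(T_k-k/n)$ tends in law to $\mathcal N(0,u(1-u))$. So the exact level (11) tends to $\Phi(2g)$, where $\Phi$ is the standard normal distribution function.

| $\delta$ | $g$ required by [1] | exact $g$ | sample size ratio at equal radius |
|---|---|---|---|
| 0.20 | 0.897 | 0.421 | 4.5 |
| 0.10 | 1.073 | 0.641 | 2.8 |
| 0.05 | 1.224 | 0.822 | 2.2 |
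| 0.01 | 1.517 | 1.163 | 1.7 |

### B. Kullback–Leibler Divergence

A Kullback–Leibler ball has a continuum of constraints, and we do not determine its exact confidence level. Corollary 7 allows us to replace it instead. Direct evaluation shows that the ball contains $\mu^\circ$ once its radius is at least $2.4/n$. If it is also calibrated through (3), then it contains $\mathcal A^\star_\delta$.

Using $\mathcal A^\star_\delta$ in (1) keeps the guarantee, never increases the cost, and gives a convex problem whenever the $\ell_i$ are convex. Where $Q_\delta$ is the strictly larger term in $\rho^\star_\delta$, the worst-case weights are $K_{a_i}f(0)/m_{\mathbf 1}(0)$ with $a=z-Q_\delta(z)\mathbf 1$.

Convexity has no cost for large samples. Let $Z$ be bounded with variance $\sigma^2>0$ and sample mean $\bar Z$, and let $\delta<1/2$. By [8, Thm. 5.1], almost surely,

$$Q_\delta(Z_1,\dots,Z_n)=\bar Z+\Phi^{-1}(1-\delta)\,\sigma/\sqrt n+o(n^{-1/2}).$$

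The other term in $\rho^\star_\delta$ is $\bar Z+O(1/n)$. Almost surely, then, $\rho^\star_\delta$ coincides with Gaffke's bound for all large $n$.

## Appendix: Preliminaries

### A. Sums of Exponentials

The following facts are standard. Compare [11], [12] for (iii) and [14] for (iv).

**Lemma 10.** *Let $a$ be mixed, and let $g$ be obtained from $f$ by applying finitely many operators $K_x$.*

*(i) The function $g$ is bounded, continuous, positive and log-concave, and $x(K_xg)'=g-K_xg$ for $x\ne0$. If $a$ is regular, then $g$ has a bounded continuous derivative.*

*(ii) We have $m_a(s)=sf(s)$, $B_{a,w}(s)=s\,m_w(s)$ and $B_{v,\mathbf 1}(0)=n\,m_v(0)$. Moreover, $B_{v,v}(0)>0$ for $v\notin\mathbb Ra$.*

*(iii) The function $H$ is $C^1$ near $a$, with $\partial_vH(a)=m_v(0)$. If $a$ is regular, then $H$ is $C^2$ near $a$, with $\partial_v^2H(a)=-B'_{v,v}(0)$.*

*(iv) If $a$ is regular, then $x\mapsto\eta(K_xg)$ is nondecreasing on $\mathbb R$.*

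*Proof.* (i) The characteristic function is $\hat f(\omega)=\prod_j(1-\mathrm i\omega a_j)^{-1}$, and $K_x$ multiplies it by $(1-\mathrm i\omega x)^{-1}$. With $p$ nonzero coefficients, $|\hat f(\omega)|=O((1+|\omega|)^{-p})$ uniformly near $a$. Fourier inversion gives the stated smoothness. Convolution preserves log-concavity, and positivity holds because both signs occur. The identity follows by differentiating the convolution with an exponential density.

(ii) On $(0,\infty)$, the functions $ue^{-u}$ and $u^2e^{-u}/2$ are the densities of sums of two and three unit exponentials. Hence $m_v(s)$ and $B_{v,w}(s)$ are the integrals of $\langle v,x\rangle$ and $\langle v,x\rangle\langle w,x\rangle$ against $\|a\|_2^{-1}e^{-\langle\mathbf 1,x\rangle}$ over the section $\{x\ge0:\langle a,x\rangle=s\}$. This holds at every $s$, since these integrals are continuous in $s$ by dominated convergence.

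The first two identities follow at once. For $s=0$ the section is a cone with nonempty interior in $a^\perp$, which gives the strict positivity. Integrating along its rays gives $B_{v,\mathbf 1}(0)=\frac{\Gamma(n+1)}{\Gamma(n)}m_v(0)$.

(iii) Differentiate $H(a)=\frac12+\frac1\pi\int_0^\infty\omega^{-1}\operatorname{Im}\hat f(\omega)\,d\omega$ under the integral, as permitted by the decay in (i). This gives $\partial_iH=K_{a_i}f(0)$ and, for regular $a$,

$$\partial_i\partial_jH=-(1+1_{\{i=j\}})(K_{a_i}K_{a_j}f)'(0).$$

(iv) Let $x<y$ and $L=\log K_xK_yg$. By (i), $K_yg/K_xg=(1+xL')/(1+yL')$, with positive denominator. This ratio decreases in $L'$, and $L'$ is nonincreasing in $s$. So the ratio is nondecreasing in $s$. Take its logarithmic derivative at zero. ∎

### B. Total Positivity

A kernel $\kappa$ is *totally positive* if $\det[\kappa(x_i,u_j)]\ge0$ for all increasing finite sequences $(x_i)$ and $(u_j)$ of equal length. We use two classical facts [15, Chs. 1, 5 and 7]:

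- The kernels $e^{xu}$ and $f(x-u)$ are totally positive, where $f$ is the density of a linear combination of independent exponentials.
- Let $\kappa$ be a totally positive Borel kernel, $g$ a bounded Borel function and $\tau$ a $\sigma$-finite measure. If the integral converges absolutely, then $x\mapsto\int\kappa(x,u)g(u)\,\tau(du)$ has no more sign changes than $g$.

**Lemma 11.** *Let $a$ be mixed, $x_1<\dots<x_p$ and $v\in\mathbb R^p$. Then $y\mapsto\sum_jv_jK_yK_{x_j}f(0)$ has no more sign changes on $\mathbb R$ than $v$.*

*Proof.* Let $\tau$ be Lebesgue measure plus a unit mass at zero. Put $\kappa(x,u)=|x|^{-1}e^{-u/x}$ if $xu>0$, $\kappa(0,0)=1$, and $\kappa=0$ otherwise. Then $\kappa(x,\cdot)$ is the density of $xE_1$ with respect to $\tau$.

The kernel is totally positive on each of the two open quadrants where it is nonzero, because $-1/x$ increases on each half-line. Every matrix $[\kappa(x_i,u_j)]$ is block diagonal, with negative, zero and positive blocks. Its determinant vanishes unless the blocks are square, and it is then a product of nonnegative determinants. So $\kappa$ is totally positive on $\mathbb R^2$.

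Consequently none of the following three steps increases the number of sign changes:

$$g(u)=\sum_jv_j\kappa(x_j,u),\qquad m(s)=\int f(s-u)g(u)\,\tau(du),\qquad h(y)=\int\kappa(y,u)\,m(-u)\,\tau(du).$$

The function $h$ is the one in the statement. ∎

### C. A Beta Tail

**Lemma 12.** *For $k\in[n-2]$ we have $\mathbb P[T_k>(k+1)/n]>1/10$.*

*Proof.* Let $Y$ be binomial with parameters $n-1$ and $(k+1)/n$. The probability in question is $P=\mathbb P[Y\le k-1]$.

A variable with a log-concave density exceeds its mean with probability at least $1/e$ [17, Lem. 5.4]. Applied to $T_{k+1}$, this gives $\mathbb P[Y\le k]\ge1/e$. Moreover,

$$r:=\frac{\mathbb P[Y=k-1]}{\mathbb P[Y=k]}=\frac k{k+1}\cdot\frac{n-k-1}{n-k},$$

so $1/e\le(1+1/r)P$. If $r\ge3/8$, then $P\ge3/(11e)>1/10$. The only remaining pairs $(n,k)$ are $(3,1)$, $(4,1)$ and $(4,2)$, for which $P$ equals $1/9$, $1/8$ and $5/32$. ∎
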